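# A Short Convergence Proof for Node Fault Injection During Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Node fault injection trains a multilayer perceptron while hidden nodes are switched off at random. Ho, Leung, Sum and Lau showed that, with weight decay, the weight vector converges with probability one to the stationary set of an explicit objective function. Their proof rests on a general stochastic approximation theorem of White. This paper gives a short self-contained proof of the same statement. Once the weights are bounded, two telescoping sums finish the argument. The first, for the mean loss, shows that a weighted series of squared gradient norms is finite. The second bounds the cube of the current gradient norm by the tail of that series. No differential equation, martingale convergence theorem or threshold-crossing argument is needed, and the step sizes need not be monotone.**

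***Keywords*—convergence; dropout; MLP; node fault; weight decay**

## I. Introduction

A neural network built in hardware has to keep working when some of its nodes fail. One way to prepare it is to let nodes fail at random during training, as proposed by Sequin & Clay [14] and Bolt [3]. Essentially the same procedure is now widely used under the name of dropout [15].

Ho, Leung, Sum and Lau [6] analyzed this algorithm for a multilayer perceptron (MLP) with weight decay. They identified its objective function and bounded the weights layer by layer, following Zhang *et al.* [20] (see also [19]). Their main result [6, Theorem 3] is convergence with probability one to the stationary set, which they deduce from a stochastic approximation theorem of White [18]. Other output layers were treated in [16]. More recent analyses of projected dropout [13] and of regularized linear networks [11] also rely on general stochastic approximation theory, through a limiting differential equation.

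Several results on stochastic gradient descent could replace White's theorem. It is easy to show that the gradient is small infinitely often, and their work lies in showing that it stays small. Bottou [4] applies quasi-martingale convergence to both the loss and the squared gradient norm. Bertsekas & Tsitsiklis [2], Orabona [12] and Li & Milzarek [7] combine martingale convergence with a study of the intervals during which the gradient norm crosses between two thresholds.

The simplest earlier route that we know is that of Li & Orabona [8], which can be used once the stochastic gradients are bounded. It needs no martingale theorem, but it passes the last step to a lemma on sequences due to Alber, Iusem & Solodov [1, Proposition 2] (see also [9, Lemma A.5]). That lemma contains the crossing argument. Its original proof is by contradiction, through a construction of subsequences, and Neri & Powell [10] give a constructive version of the same strategy.

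In this paper the crossing argument is removed. If $u(t)$ is the gradient norm and $\mu(t)$ is the step size, then in one step $u(t)^3$ falls by at most a constant times $\mu(t)u(t)^2$. This is the very quantity that the usual descent estimate shows to be summable. Hence
$$u(t)^3\le \text{const}\cdot\sum_{s\ge t}\mu(s)u(s)^2\longrightarrow 0 .$$
The use of the cube is borrowed from control theory. It is a discrete form of the direct argument for Tao's variant of Barbălat's lemma [17] (see also [5, Lemma 6]). The descent estimate is standard, and the layer-by-layer bound follows the plan of [6], [20]. Our contribution is to combine these ideas into a direct proof of the theorem of [6]. None of the cited results is assumed.

Section II fixes the network model and Section III defines the algorithm. Section IV derives the objective function. Section V proves boundedness and convergence, and Section VI concludes.

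## II. Background

Let $\{(\mathbf x_k,y_k)\}_{k=1}^N\subset R^n\times R$ be the training set, and put $\bar{\mathbf x}_k=(\mathbf x_k^T,1)^T$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. All gradients are taken with respect to the weights.

### A. Network Model

The MLP has $m$ sigmoid hidden nodes and one linear output node. Hidden node $i$ has an output weight $d_i$, and its input weights and bias form a vector $\mathbf v_i\in R^{n+1}$. The weight vector $\mathbf w$ stacks the blocks $\mathbf w_i=(d_i,\mathbf v_i^T)^T$. On input $\mathbf x_k$, the hidden outputs and the network output are
$$z_i=\frac{1}{1+\exp(-\mathbf v_i^T\bar{\mathbf x}_k)},\qquad f(\mathbf x_k,\mathbf w)=\sum_{i=1}^m d_iz_i=\mathbf d^T\mathbf z. \tag{1}$$

### B. Weight Decay Training

Fix a decay constant $\alpha>0$ and deterministic step sizes $\mu(t)\ge0$. Without faults, step $t$ draws an index $k$ and sets
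$$\mathbf w(t+1)=\mathbf w(t)+\mu(t)\{(y_k-f)\,\mathbf g-\alpha\mathbf w(t)\}. \tag{2}$$
Here $f$ and $\mathbf g=\nabla f$ are evaluated at $(\mathbf x_k,\mathbf w(t))$. The $i$th block of $\mathbf g$ is
$$\mathbf g_i=\begin{bmatrix}z_i\\ d_iz_i(1-z_i)\bar{\mathbf x}_k\end{bmatrix}. \tag{3}$$

## III. Training with Injected Node Faults

A *draw* is a pair $\xi=(k,\mathbf b)$, where $k$ is uniform on $\{1,\dots,N\}$ and $\mathbf b\in\{0,1\}^m$. The variables $k,b_1,\dots,b_m$ are independent, and $P(b_i=0)=p$ with $0<p<1$. Thus a draw has only $N2^m$ possible values.

Fault injection replaces $z_i$ by $b_iz_i$ in the network output and in (3):
$$\tilde z_i=b_iz_i,\qquad \tilde f=\mathbf d^T\tilde{\mathbf z}, \tag{4}$$
$$\tilde{\mathbf g}_i=\begin{bmatrix}\tilde z_i\\ d_i\tilde z_i(1-\tilde z_i)\bar{\mathbf x}_k\end{bmatrix}. \tag{5}$$
Given an arbitrary fixed $\mathbf w(0)$ and independent draws $\xi(0),\xi(1),\dots$, the algorithm is
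$$\mathbf w(t+1)=\mathbf w(t)+\mu(t)\,\mathbf M(\xi(t),\mathbf w(t)),\qquad \mathbf M(\xi,\mathbf w)=(y_k-\tilde f)\,\tilde{\mathbf g}-\alpha\mathbf w. \tag{6}$$
This is algorithm (15) of [6]. Its mean update direction is $\bar{\mathbf M}(\mathbf w)=E[\mathbf M(\xi,\mathbf w)]$.

## IV. Objective Function

Define the loss of one draw and the mean loss by
$$\ell(\xi,\mathbf w)=\tfrac12(y_k-\tilde f)^2+\tfrac\alpha2\|\mathbf w\|^2,\qquad L(\mathbf w)=E[\ell(\xi,\mathbf w)]. \tag{7}$$
Both are nonnegative and smooth in $\mathbf w$. The objective function of [6, eq. (28)], with its quadratic forms written out, is
$$V(\mathbf w)=\frac1{2N}\sum_{k=1}^N\Big\{(y_k-f)^2+p\Big(\sum_{i=1}^m d_i^2z_i^2-f^2\Big)\Big\}+\frac{\alpha\|\mathbf w\|^2}{2(1-p)}, \tag{8}$$
where $f$ and $z_i$ in the $k$th term are evaluated at $\mathbf x_k$. The functions $L$ and $V$ are related by the mean and variance calculation familiar from dropout [15].

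**Theorem 1:** *We have $L=(1-p)V+\text{const}$, and*
$$\mathbf M=-\nabla\ell,\qquad \bar{\mathbf M}=-\nabla L=-(1-p)\nabla V. \tag{9}$$

**(Proof)** Since $b_i^2=b_i$, we have $\tilde z_i(1-\tilde z_i)=b_iz_i(1-z_i)$. So $\tilde{\mathbf g}=\nabla\tilde f$ and $\mathbf M=-\nabla\ell$. Averaging over the finitely many draws gives $\bar{\mathbf M}=-\nabla L$.

Put $q=1-p$. For fixed $k$, the output $\tilde f$ has mean $qf$ and variance $pq\sum_i d_i^2z_i^2$. Therefore
$$\begin{aligned}
E_{\mathbf b}[(y_k-\tilde f)^2]&=(y_k-qf)^2+pq\sum_i d_i^2z_i^2\\
&=q\Big\{(y_k-f)^2+p\Big(\sum_i d_i^2z_i^2-f^2\Big)\Big\}+p\,y_k^2 .
\end{aligned}$$
Averaging over $k$ gives $L=qV+\frac p{2N}\sum_k y_k^2$. **Q.E.D.**

## V. Convergence of the Algorithm

### A. Boundedness of the Weights

**Theorem 2:** *If $\mu(t)\to0$, there is a closed ball $\mathcal B$ that contains $\mathbf w(t)$ for every $t$ and every sequence of draws.*

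**(Proof)** Choose $t_0$ such that $(\alpha+m)\mu(t)\le1$ for $t\ge t_0$. The vectors $\mathbf w(0),\dots,\mathbf w(t_0)$ have finitely many possible values, so their norms are at most some constant $R_0$. Put $Y=\max_k|y_k|$ and $X=\max_k\|\bar{\mathbf x}_k\|$. Let $t\ge t_0$ and write $\mu=\mu(t)$.

For the output weights, (6) reads
$$\mathbf d(t+1)=\big[(1-\alpha\mu)I-\mu\tilde{\mathbf z}\tilde{\mathbf z}^T\big]\mathbf d(t)+\mu y_k\tilde{\mathbf z}.$$
Since $\|\tilde{\mathbf z}\|^2\le m$, the symmetric matrix in brackets has its eigenvalues in $[0,1-\alpha\mu]$. Hence
$$\|\mathbf d(t+1)\|\le(1-\alpha\mu)\|\mathbf d(t)\|+\alpha\mu\,\frac{\sqrt m\,Y}{\alpha}\le\max\Big\{\|\mathbf d(t)\|,\frac{\sqrt m\,Y}{\alpha}\Big\}. \tag{10}$$
So $\|\mathbf d(t)\|$ never exceeds $D=\max\{R_0,\sqrt m\,Y/\alpha\}$.

For the input weights and biases, (6) reads
$$\mathbf v_i(t+1)=(1-\alpha\mu)\mathbf v_i(t)+\mu\,(y_k-\tilde f)\,d_i\tilde z_i(1-\tilde z_i)\bar{\mathbf x}_k .$$
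The last term has norm at most $\mu C$, where $C=(Y+\sqrt m\,D)DX$. As in (10), $\|\mathbf v_i(t)\|$ never exceeds $\max\{R_0,C/\alpha\}$. **Q.E.D.**

The Euclidean norm matters in (10). The corresponding inequality (36) of [6] is stated in the maximum norm, where it can fail. For example, with zero targets, $\tilde{\mathbf z}=(\frac12,\frac12,\frac12)^T$ and $\mathbf d(t)=(1,-1,-1)^T$, one gets $d_1(t+1)=1-\alpha\mu+\mu/4$.

### B. Proof of Convergence

**Assumption 1:** The step sizes satisfy
$$\sum_t\mu(t)=\infty,\qquad\sum_t\mu(t)^2<\infty. \tag{11}$$

This is the assumption of [6], without the requirement that the sequence be decreasing.

**Theorem 3:** *Let Assumption 1 hold and let $\mathbf w(0)$ be arbitrary. With probability one, the sequence (6) satisfies $\nabla V(\mathbf w(t))\to\mathbf 0$, and its distance from the set*
$$\mathcal S=\{\mathbf w\mid\nabla V(\mathbf w)^T\bar{\mathbf M}(\mathbf w)=0\} \tag{12}$$
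*tends to zero.*

**(Proof)** Put $u(t)=\|\nabla L(\mathbf w(t))\|$. By (11), $\mu(t)\to0$, so Theorem 2 applies. Let $K$ bound $\|\nabla\ell\|$ and $\|\nabla^2\ell\|$ on $\mathcal B$ for each of the finitely many draws. Then $\nabla L$ is $K$-Lipschitz on $\mathcal B$, and by (6) and (9),
$$\|\mathbf w(t+1)-\mathbf w(t)\|\le K\mu(t),\qquad u(t)-u(t+1)\le K^2\mu(t). \tag{13}$$

*First sum.* Taylor's formula gives
$$L(\mathbf w(t+1))\le L(\mathbf w(t))+\mu(t)\nabla L(\mathbf w(t))^T\mathbf M(\xi(t),\mathbf w(t))+\tfrac12K^3\mu(t)^2 .$$
The draw $\xi(t)$ is independent of $\mathbf w(t)$, and $\bar{\mathbf M}=-\nabla L$. Taking expectations therefore yields
$$\mu(t)E[u(t)^2]\le E[L(\mathbf w(t))]-E[L(\mathbf w(t+1))]+\tfrac12K^3\mu(t)^2. \tag{14}$$
Summing over $t$ and using $L\ge0$, we obtain
$$E\Big[\sum_t\mu(t)u(t)^2\Big]\le L(\mathbf w(0))+\tfrac12K^3\sum_t\mu(t)^2<\infty. \tag{15}$$
So $\sum_t\mu(t)u(t)^2$ is finite with probability one. Fix a sequence of draws for which it is finite. Since $\sum_t\mu(t)=\infty$, we have $\liminf_t u(t)=0$.

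*Second sum.* By convexity of the cube on $[0,\infty)$ and by (13),
$$u(s)^3-u(s+1)^3\le3u(s)^2\big(u(s)-u(s+1)\big)\le3K^2\mu(s)u(s)^2. \tag{16}$$
Sum over $t\le s<T$ and take the lower limit as $T\to\infty$. As $\liminf_T u(T)^3=0$, this gives
$$u(t)^3\le3K^2\sum_{s\ge t}\mu(s)u(s)^2. \tag{17}$$
The right side is the tail of a convergent series, so $u(t)\to0$.

By (9), $\nabla V(\mathbf w(t))\to\mathbf 0$. Every accumulation point of $\mathbf w(t)$ therefore lies in $\mathcal S$. Since the sequence stays in the compact set $\mathcal B$, its distance from $\mathcal S$ tends to zero. **Q.E.D.**

*Remark 1.* By (9), $\nabla V^T\bar{\mathbf M}=-(1-p)\|\nabla V\|^2$, so $\mathcal S$ is exactly the stationary set of $V$. Convergence to this set is the full conclusion of [6, Theorem 3]. The abstract of [6] also speaks of convergence to a local minimum. That stronger assertion is not proved there and is not claimed here.

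*Remark 2.* The same two sums also work for unbounded noise of bounded variance, where [2], [7], [12] use martingale convergence. Let $L\ge0$ be any function with a globally $K$-Lipschitz gradient, and let $\mathbf w(t+1)=\mathbf w(t)-\mu(t)\mathbf h(t)$, with (11) and $K\mu(t)\le1$. Suppose that, given the past, $\mathbf h(t)$ has mean $\nabla L(\mathbf w(t))$ and mean square norm at most $u(t)^2+\sigma^2$.

The first sum then gives $E[\sum_t\mu(t)u(t)^2]\le2L(\mathbf w(0))+K\sigma^2\sum_t\mu(t)^2$. For $r(t)=\min\{u(t),1\}$, inequality (16) becomes
$$r(s)^3-r(s+1)^3\le3K\mu(s)\,r(s)^2\|\mathbf h(s)\| .$$
The conditional mean of the right side is at most $3K\mu(s)r(s)^2(u(s)+\sigma)\le3K(1+\sigma)\mu(s)u(s)^2$. The right sides are therefore summable with probability one, and the second sum gives $r(t)\to0$, that is, $u(t)\to0$.

## VI. Conclusion

We have proved the convergence theorem of Ho, Leung, Sum and Lau for every initial weight vector, every decay constant $\alpha>0$, every fault rate $0<p<1$ and all step sizes satisfying (11). The algorithm is stochastic gradient descent on a finite average of smooth losses, and weight decay confines it to a ball. Convergence then follows by summing (14) and (16). Beyond taking expectations, the only probabilistic fact used is that a nonnegative series with finite mean is finite with probability one.
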